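# Sharp convergence rates for interior point methods in optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the logarithmic interior point method converges for nonconvex optimal control problems with mixed constraints and pure state constraints of any order. Near a qualified stationary point satisfying a second-order sufficient condition, penalized stationary points exist for every small barrier parameter $\epsilon$, and all of them converge. The error is $O(\sqrt\epsilon)$ for the state and, in $L^2$, for the control and the mixed multipliers. It is $O(\epsilon^{1/(2q)})$ in $L^1$ for the adjoint state, where $q$ is the largest order of a state constraint. Controls and mixed multipliers also converge uniformly, at rate $\epsilon^{1/3}$ in general and at rate $\sqrt{\epsilon\log(1/\epsilon)}$ when the active constraints are separated. Neither strict complementarity nor any structure of the contact sets is assumed. The exponents are optimal, and the Bryson–Denham problem attains the logarithmic factor.

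## 1. Introduction

We study the speed of convergence of interior point methods (IPMs) for optimal control problems with pure state and mixed constraints.

For control constraints the subject is well developed. In [7] and [20], the central path is analysed under coercivity assumptions. In [1], the authors obtain $L^s$ error estimates for linear-quadratic problems, assuming strict complementarity outside finitely many times. Less is known for pure state constraints. In [13], convergence of the primal variables is proved under convexity assumptions. In [18], the author obtains the rate $\sqrt\epsilon$ for the control in $L^2$, for strongly convex problems governed by linear partial differential equations. In [2], the authors prove convergence to KKT points and complexity bounds for an inexact method in Hilbert spaces, with stronger conclusions for convex problems.

The closest work is that of Malisani, first for control-affine problems [14] and then for general nonlinear problems [15]. Theorem 2.17 of [15] states that a sequence of penalized stationary points has a subsequence converging to a stationary point. The convergence is uniform for the state, in $L^1$ for the control, the adjoint state and the mixed multipliers, and weak $*$ for the state constraint multipliers. No rate is given.

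The present paper strengthens this conclusion in four ways. Penalized stationary points are shown to exist. The whole family converges, and not only a subsequence. The controls and mixed multipliers converge uniformly. Finally, all primal and dual variables satisfy error bounds with optimal exponents. To our knowledge, the sharp uniform and adjoint estimates are new even for linear-quadratic problems with one state constraint.

The result is local. At the limit point it requires linear independence and second-order conditions that [15] does not impose, and without a second-order condition no such rates hold (Remark 2.6). In return, we do not need convexity in the control, boundedness of the admissible set, or accessibility from the interior. No result of [14, 15] is used in the proofs.

Several tools are borrowed. The alternative multipliers come from [16, 8], the growth argument is the usual one for Legendre forms [9], and interpolation between $L^2$ and Lipschitz bounds is used as in [11]. Our uniform Lipschitz bound is a barrier counterpart of the regularity theorem of Hager and Bonnans, see [6]. The main new tool is Lemma 3.6. Its proof uses Shadrin's theorem on spline projectors [19], in the form given in [17], and a refinement of the fact that weighted least-squares solutions are averages of interpolants [3].

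Section 2 states the problem and the main result, and Section 3 collects preliminary results. Section 4 proves existence and Section 5 proves the estimates. Section 6 treats the primal-dual system and the sequences considered in [15]. Section 7 proves optimality on three examples. Lemma 3.6 is proved in Appendix A.

**Notations.** Subscripts $x,u$ denote partial derivatives, $\|\cdot\|_s$ is the $L^s$ norm, $H^k=W^{k,2}$, and $s^+=\max(s,0)$. For a pair $w=(x,u)$ we set $\|w\|_s=|x(0)|+\|u\|_s$. The prefix $\Delta$ denotes a quantity minus its value at the reference point: for instance $\Delta u=u-\bar u$ and $\Delta c=c(x,u)-c(\bar x,\bar u)$. The letters $C,\kappa$ denote positive constants, which may change from line to line and do not depend on the small parameters $\epsilon$ and $r$.

## 2. Problem statement and main result

### 2.1. Optimal control problem

We consider
$$
\begin{aligned}
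&\min\ J(x,u):=\varphi(x(T))+\int_0^T\ell(t,x,u)\,dt,\\
&\dot x=f(x,u),\quad h(x(0),x(T))=0,\quad g(x(t))\le0\ \ \forall t,\quad c(x(t),u(t))\le 0\ \text{ a.e.},
\end{aligned}\tag{1}
$$
where $h,g,c$ have $n_h,n_g,n_c$ components. This is the problem of [15], except that $\ell$ may depend on $t$.

A *trajectory* is a pair $w=(x,u)\in W^{1,\infty}\times L^\infty$ with $\dot x=f(x,u)$. We identify it with $(u,x(0))$. A *linearized trajectory* is a pair $(y,v)\in H^1\times L^2$ with $\dot y=f_xy+f_uv$. We identify it with $(v,y(0))\in V:=L^2\times\mathbb R^n$.

### 2.2. Stationary points and penalized stationary points

**Definition 2.1.** Let $H=\ell+p\cdot f$. Consider $z=(x,u,p,\mu,\nu,\lambda)$, where $(x,u)$ is a trajectory, $p\in BV$, the $\mu_i$ are finite nonnegative measures, $0\le\nu\in L^1$, $h(x(0),x(T))=0$, and
$$-dp=(H_x+c_x^\top\nu)\,dt+g'(x)^\top d\mu,\tag{2a}$$
$$H_u+c_u^\top\nu=0,\tag{2b}$$
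$$p(0)=-h_{x(0)}^\top\lambda,\qquad p(T)=\varphi'(x(T))+h_{x(T)}^\top\lambda.\tag{2c}$$
We call $z$ a *stationary point* if $(x,u)$ is feasible, $\nu\in L^\infty$, $\int g_i(x)\,d\mu_i=0$ and $\nu_jc_j(x,u)=0$. We call $z$ an *$\epsilon$-stationary point* if $g(x)<0$ everywhere, $c(x,u)<0$ a.e., and
$$d\mu_i=-\frac{\epsilon}{g_i(x)}\,dt,\qquad \nu_j=-\frac{\epsilon}{c_j(x,u)}.\tag{3}$$

The $\epsilon$-stationary points are the penalized stationary points of [15], associated with the cost $J-\epsilon\int_0^T\big(\sum_i\log(-g_i)+\sum_j\log(-c_j)\big)dt$.

### 2.3. Main assumptions and technical definitions

We fix a stationary point $\bar z$ with trajectory $\bar w$. In this subsection, derivatives and linearizations are taken at $\bar z$.

**Assumption 2.2.** The functions $f,g,c,h,\varphi$ are $C^2$. The function $\ell$ and its first two derivatives in $(x,u)$ are continuous, and $\ell_u$ is locally Lipschitz. Each $g_i$ has an order $q_i\ge1$: there are $C^2$ functions $g_i^0=g_i,\dots,g_i^{q_i-1}$ of $x$ alone, and a $C^2$ function $b_i=g_i^{q_i}$ of $(x,u)$, such that $g_i^k=\nabla g_i^{k-1}\cdot f$. We set $q=\max_iq_i$, with $q=1$ if $n_g=0$.

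**Assumption 2.3.**

(a) The control $\bar u$ is continuous, $g(\bar x(0))<0$ and $g(\bar x(T))<0$.

(b) At each time, the gradients $b_{i,u}$ and $c_{j,u}$ of the active constraints are linearly independent.

(c) For some $\delta>0$, every vector of $\mathbb R^{n_h}$ equals $h'(y(0),y(T))$ for a linearized trajectory with $v\in L^\infty$, $g_i'y=0$ on $\{g_i(\bar x)\ge-\delta\}$, and $c_j'(y,v)=0$ on $\{c_j(\bar w)\ge-\delta\}$.

A linearized trajectory is *critical* if $h'(y(0),y(T))=0$ and, for all $i,j$,

- $g_i'y\le0$ on $\{g_i(\bar x)=0\}$ and $\int g_i'y\,d\bar\mu_i=0$;
- $c_j'(y,v)\le0$ on $\{c_j(\bar w)=0\}$ and $\bar\nu_jc_j'(y,v)=0$.

**Assumption 2.4.**

(a) There are $\alpha,\beta>0$ such that $(H+\bar\nu\cdot c)_{uu}+\beta\sum_j\bar\nu_j^2c_{j,u}^\top c_{j,u}\ge2\alpha I$ a.e.

(b) Every nonzero critical $(y,v)$ satisfies
$$Q(y,v):=(\varphi+\bar\lambda\cdot h)''(y(0),y(T))^2+\int_0^T(H+\bar\nu\cdot c)''(y,v)^2dt+\sum_i\int g_i''(y,y)\,d\bar\mu_i>0 .$$

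**Definition 2.5.** The constraints are *separated* if, along $\bar w$, no two state constraints are active at the same time, and no mixed constraint is active at the same time as a state constraint of order at least two.

This covers one first-order state constraint with any number of mixed constraints, and two-sided bounds on a scalar output of any order.

**Remark 2.6.** Assumptions 2.3(a),(b) are customary for state constraints of arbitrary order [8]. Assumption 2.3(c) follows from them when $h=x(0)-x^0$; see the proof of Lemma 3.2.

Assumption 2.4(b) cannot be dropped. Take $\dot x=u$, $\ell=u^2/2$, $\varphi=x^{2k}$ with $k\ge2$, $g=-1-x$ and free endpoints. All other assumptions hold at $\bar z=0$. Equations (2) and (3) give $2k\,x(T)^{2k-1}=\int_0^T\epsilon/(1+x)\,dt$, so $x(T)$ is of order $\epsilon^{1/(2k-1)}$.

### 2.4. Contribution of the paper

We use the primitives of the state constraint multipliers,
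$$\eta_i^k(t):=\int_{(t,T]}\frac{(s-t)^{k-1}}{(k-1)!}\,d\mu_i(s)\quad(1\le k\le q_i),\qquad \eta_i:=\eta_i^{q_i}.\tag{4}$$

**Theorem 2.7.** *Under Assumptions 2.2–2.4 there are $r,\epsilon_0,C>0$ such that (i)–(iii) hold for all $\epsilon\in(0,\epsilon_0]$.*

*(i) There is an $\epsilon$-stationary point with $\|\Delta w\|_\infty\le r$.*

*(ii) Every such point satisfies*
$$0\le J(x,u)-J(\bar x,\bar u)\le C\epsilon,\tag{5}$$
$$\|\Delta u\|_2+\|\Delta x\|_\infty+\|\Delta\nu\|_2+|\Delta\lambda|+\sum_i\|\Delta\mu_i\|_{(H^{q_i})^*}\le C\sqrt\epsilon,\tag{6}$$
$$\|\Delta p\|_1+\sum_i\|\Delta\eta_i^1\|_1\le C\epsilon^{1/(2q)},\tag{7}$$
$$\|\dot u\|_\infty\le C,\qquad\|\Delta u\|_\infty+\|\Delta\nu\|_\infty+\|\Delta\eta\|_\infty\le C\epsilon^{1/3}.\tag{8}$$

*(iii) If the constraints are separated, every such point satisfies*
$$\|\Delta u\|_\infty+\|\Delta\nu\|_\infty+\|\Delta\eta\|_\infty\le C\sqrt{\epsilon\log(1/\epsilon)}.\tag{9}$$

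*(iv) The bounds are optimal. For every $q$, the orders in (5), (6) and (9) are attained, and the exponent in (7) cannot be increased. For every $\gamma>0$, there is a problem satisfying Assumptions 2.2–2.4 for which $\|\Delta u\|_\infty\ge\epsilon^{1/3+\gamma}$ for all small $\epsilon$.*

We do not claim that the $\epsilon$-stationary point is unique, or that separation is necessary for (9).

## 3. Preliminary results

For trajectories with $\|\Delta w\|_\infty$ small, Grönwall's lemma gives $\|\Delta x\|_\infty\le C\|\Delta w\|_2$.

A constraint is *nearly active* at $t$ if its value at $\bar w(t)$ is at least $-3\delta$. By compactness we can decrease $\delta$ so that Assumptions 2.3(a),(b), and separation when it is assumed, hold for nearly active constraints. Then, for matrices $B,N$ close to $b_u(\bar w(t)),c_u(\bar w(t))$,
$$|\zeta|+|\zeta'|\le C\Big(|B^\top\zeta+N^\top\zeta'|+\sum|\zeta_i|+\sum|\zeta_j'|\Big),\tag{10}$$
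where the sums run over the constraints that are not nearly active at $t$.

Let $A_i=\{g_i(\bar x)\ge-\delta\}$ and $A'_j=\{c_j(\bar w)\ge-\delta\}$. For small $r$, an $\epsilon$-stationary point with $\|\Delta w\|_\infty\le r$ satisfies
$$d\mu_i/dt\le2\epsilon/\delta\ \text{ off }A_i,\qquad \nu_j\le2\epsilon/\delta\ \text{ off }A'_j.\tag{11}$$
By (2b), (10) and (11), it has $\nu\in L^\infty$.

For $\Lambda=(\mu,\nu,\lambda)$ we define, following [16, 8],
$$\pi=p-\sum_{i}\sum_{k=1}^{q_i}\eta_i^k\nabla g_i^{k-1}(x),\qquad K=\ell+\pi\cdot f+\eta\cdot b+\nu\cdot c,$$
$$\Phi(x_0,x_T)=\varphi(x_T)+\lambda\cdot h(x_0,x_T)+\sum_{i,k}\eta_i^k(0)g_i^{k-1}(x_0).$$
The Lagrangian is $\mathcal L(\cdot\,;\Lambda)=J+\lambda\cdot h+\int g\cdot d\mu+\int\nu\cdot c\,dt$. For arbitrary $(y,v)\in C^0\times L^2$, we set
$$\tilde Q(y,v)=\Phi''(y(0),y(T))^2+\int_0^TK''(y,v)^2dt,$$
with derivatives in the primal variables taken at $\bar z$.

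**Lemma 3.1.** *Let $p$ satisfy (2a) along a trajectory $w$, where $\mu$ has no atom at $0$ or $T$.*

*(i) The function $\pi$ is absolutely continuous and $-\dot\pi=K_x$. The difference $K-H-\nu\cdot c$ does not depend on the control. Condition (2b) reads $K_u=0$, and (2c) reads $\pi(0)=-\Phi_{x_0}$, $\pi(T)=\Phi_{x_T}$.*

*(ii) For every trajectory $\tilde w$,*
$$\mathcal L(\tilde w;\Lambda)=\Phi(\tilde x(0),\tilde x(T))+\int_0^T\big(K(t,\tilde x,\tilde u,\pi,\eta,\nu)-\pi\cdot\dot{\tilde x}\big)dt .$$
*If (2) holds, the terms of first order in $\tilde w-w$ in this expression cancel.*

*(iii) The functions $\bar\eta,\bar\nu$ are continuous, and $\tilde Q=Q$ on linearized trajectories at $\bar w$.*

*Proof.* We have $\frac{d}{dt}\nabla g_i^{k-1}(x)=\nabla_xg_i^k-f_x^\top\nabla g_i^{k-1}$. Hence the following sum telescopes:
$$d\sum_k\eta_i^k\nabla g_i^{k-1}=-\nabla g_i\,d\mu_i+\Big(\eta_ib_{i,x}-f_x^\top\sum_k\eta_i^k\nabla g_i^{k-1}\Big)dt .$$
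Also $K-H-\nu\cdot c=-\sum_i\sum_{k<q_i}\eta_i^kg_i^k(x)$. This gives (i).

For (ii), expand $g_i(\tilde x(s))$ at $s=0$ by Taylor's formula with integral remainder, and integrate against $\mu_i$. The cancellation follows from (i) and an integration by parts.

Near a given time, the inactive $\bar\nu_j$ vanish and the inactive $\bar\eta_i$ are polynomials. By $K_u=0$ and linear independence, the other components agree a.e. with continuous functions. We take this representative of $\bar\nu$; since $\bar\eta$ is right-continuous, it is continuous.

Finally, in a bounded direction, both $Q$ and $\tilde Q$ equal the second derivative of $\mathcal L(\cdot\,;\bar\Lambda)$ as a function of $(u,x(0))$. For $\tilde Q$ this follows from (ii). For $Q$, add $\int\bar p\cdot(f-\dot x)\,dt=0$ to $\mathcal L$ and expand. We conclude by density. ∎

By Assumption 2.4(a) and continuity,
$$M+\beta\sum_j\theta_jN_j^\top N_j\ge\alpha I\tag{12}$$
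whenever $M,N,\theta_j$ are close to the values of $K_{uu},c_u,\bar\nu_j^2$ at $\bar z(t)$. Here $N_j$ is the $j$th row of $N$.

For fixed $(t,x,\pi)$ and two values of $(u,\eta,\nu)$, the *mean value matrices* $M,B,N$ are the averages of $K_{uu},b_u,c_u$ along the segment joining them. Writing $[\,\cdot\,]$ for the difference between the two endpoints,
$$[K_u]=M[u]+B^\top[\eta]+N^\top[\nu],\qquad[b]=B[u],\qquad[c]=N[u].\tag{13}$$

Let $F=(g,c,h)$, viewed as a function of $(u,x(0))$, and let $Y=\prod_iH^{q_i}\times L^2\times\mathbb R^{n_h}$. The $k$th time derivative of $g_i'(x)y$ is $(g_i^k)'(y,v)$ for $k\le q_i$. So $F'(w)$ is bounded from $V$ to $Y$, and $\|F'(w)-F'(\bar w)\|\le C\|\Delta w\|_\infty$.

**Lemma 3.2.** *There is a bounded linear map $R:Y\to V$ such that the components of $F'(\bar w)R\xi-\xi$ vanish on $A_i$, on $A_j'$ and in $\mathbb R^{n_h}$, respectively. For constant $\xi$, the control of $R\xi$ is bounded.*

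*Proof.* Write $\xi=(\xi^g,\xi^c,\xi^h)$. Only finitely many components $(t_1,t_2)$ of $\{g_i(\bar x)>-3\delta\}$ meet $A_i$. On each of them, fix a smooth $\chi$ equal to $1$ near $t_1$ and to $0$ on $A_i$. Let $P$ be the Taylor polynomial of degree $q_i-1$ of $g_i'y-\xi_i^g$ at $t_1$. It depends linearly on $y(t_1)$ and $\xi^g_i$. We impose
$$b_i'(y,v)=(\xi_i^g+\chi P)^{(q_i)}\ \text{ on }(t_1,t_2),\qquad c_j'(y,v)=\xi_j^c\ \text{ on }A'_j .$$
At each time these equations involve only nearly active constraints. Their least-norm solution $v$ is therefore an affine feedback in $y$ with bounded gain. Starting from $y(0)=0$, solve the resulting linear equation successively between the finitely many times $t_1$. Then $g_i'y=\xi_i^g+\chi P$ on $(t_1,t_2)$, as required. A finite-rank correction given by Assumption 2.3(c) adjusts the last component.

With $\xi=0$ and arbitrary $y(0)$, the same construction proves the claim about Assumption 2.3(c) in Remark 2.6. ∎

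**Lemma 3.3.** *For small $r$, consider an $\epsilon$-stationary point with $\|\Delta w\|_\infty\le r$, and set $\mathcal E=\|\Delta w\|_2+\epsilon$. Then*
$$\|\Delta\Lambda\|_{Y^*}+\|\Delta\eta\|_2+\sum_{i,k}|\Delta\eta_i^k(0)|+\|\Delta\pi\|_\infty\le C\mathcal E,\tag{14}$$
$$|\Delta\eta(t)|+|\Delta\nu(t)|\le C(|\Delta u(t)|+\mathcal E)\quad\text{a.e.}\tag{15}$$
*Moreover, $|\Delta\eta_i(t)|\le C\mathcal E$ if $g_i$ is not nearly active at $t$.*

*Proof.* Integration by parts in (2) gives $J'(w)+F'(w)^*\Lambda=0$, and the same holds at $\bar z$. Hence
$$-F'(\bar w)^*\Delta\Lambda=\big\{J'(w)-J'(\bar w)+(F'(w)-F'(\bar w))^*\bar\Lambda\big\}+(F'(w)-F'(\bar w))^*\Delta\Lambda .$$
For a unit vector of $V$, the linearized states at $w$ and $\bar w$ differ uniformly by at most $C\|\Delta w\|_2$. As $\bar\mu$ is finite and $\bar\nu$ is bounded, the term in braces has norm at most $C\|\Delta w\|_2$. For $\xi\in Y$, write
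$$\langle\Delta\Lambda,\xi\rangle=\langle F'(\bar w)^*\Delta\Lambda,R\xi\rangle+\langle\Delta\Lambda,\xi-F'(\bar w)R\xi\rangle .$$
By (11), the last term is $O(\epsilon\|\xi\|_Y)$. Thus $\|\Delta\Lambda\|_{Y^*}\le C\mathcal E+Cr\|\Delta\Lambda\|_{Y^*}$, which bounds $\Delta\Lambda$ for small $r$. Testing $\Delta\mu_i$ with $q_i$-fold primitives of $L^2$ functions, and with polynomials, bounds $\|\Delta\eta_i\|_2$ and $\Delta\eta_i^k(0)$. Grönwall's lemma applied to $-\dot\pi=K_x$ completes (14).

If $g_i$ is not nearly active at $t$, then $t$ lies in an interval of fixed length disjoint from $A_i$. There $\Delta\eta_i^{(q_i)}=O(\epsilon)$, so $|\Delta\eta_i(t)|\le C(\|\Delta\eta_i\|_2+\epsilon)$. Finally, subtracting the two equations $K_u=0$ gives
$$b_u(w)^\top\Delta\eta+c_u(w)^\top\Delta\nu=O(|\Delta u|+\mathcal E),$$
and (10) yields (15). ∎

Define
$$\Gamma(w)=|h(x(0),x(T))|+\sum_i\int|g_i(x)|\,d\bar\mu_i+\sum_j\int_0^T\big(c_j(w)^++\bar\nu_j|c_j(w)|\big)dt$$
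and $L=1+|\bar\lambda|+2\|\bar\nu\|_\infty$.

**Lemma 3.4.** *Every trajectory with $g(x)\le0$ and $\|\Delta w\|_\infty$ small enough satisfies*
$$\tilde Q(\Delta w)+\Gamma(w)\ge\kappa\|\Delta w\|_2^2,\tag{16}$$
$$J(w)+L|h|+L\sum_j\int_0^Tc_j(w)^+dt\ge J(\bar w)+\kappa\|\Delta w\|_2^2.\tag{17}$$

*Proof.* If (16) fails, there are such trajectories $w_n$ with $\|\Delta w_n\|_\infty\to0$, $\tau_n=\|\Delta w_n\|_2>0$ and $\tilde Q(\Delta w_n)+\Gamma(w_n)\le o(\tau_n^2)$. In particular $\Gamma(w_n)=O(\tau_n^2)$.

Put $(y_n,v_n)=\Delta w_n/\tau_n$. Along a subsequence, $v_n\rightharpoonup v$ in $L^2$ and $y_n\to y$ uniformly, where $(y,v)$ is a linearized trajectory. Moreover, $\Delta g/\tau_n\to g'y$ uniformly and $\Delta c/\tau_n-c'(y_n,v_n)\to0$ in $L^2$. Since $g(x_n)\le0$ and $\Gamma(w_n)/\tau_n\to0$, the limit $(y,v)$ is critical.

We also have $\int\bar\nu_j^2(\Delta c_j)^2\le C\|\Delta c\|_\infty\Gamma(w_n)=o(\tau_n^2)$. So the form $\hat Q=\tilde Q+\beta\sum_j\int\bar\nu_j^2\,c_j'(\cdot)^2$ satisfies $\limsup\hat Q(y_n,v_n)\le0$. On the other hand, Assumption 2.4(a) and $\hat Q(y,v)=Q(y,v)$ give
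$$\hat Q(y_n,v_n)\ge Q(y,v)+2\alpha\|v_n-v\|_2^2+o(1).$$
By Assumption 2.4(b), $(y,v)=0$, and then $v_n\to0$ in $L^2$. This contradicts $|y_n(0)|+\|v_n\|_2=1$.

The left side of (17) is at least $\mathcal L(w;\bar\Lambda)+\Gamma(w)$. By Lemma 3.1(ii), $\mathcal L(w;\bar\Lambda)=J(\bar w)+\frac12\tilde Q(\Delta w)+o(\|\Delta w\|_2^2)$. So (17) follows from (16). ∎

**Lemma 3.5.** *Let $\epsilon\le1/\beta$. Consider two points $(t,x,u,\pi,\eta,\nu)$ satisfying $\nu_jc_j(x,u)=-\epsilon$ for all $j$. Suppose both lie in a small neighbourhood, of size independent of $\epsilon$, of the value of this tuple at $\bar z$ at some time. Then*
$$|[u]|\le C(\epsilon)\big(|[t]|+|[x]|+|[\pi]|+|[\eta]|+|[K_u]|\big).$$

*Proof.* If $\nu^1,\nu^2$ are the two values of $\nu$, then $[\nu_j]=\epsilon^{-1}\nu_j^1\nu_j^2[c_j]$. By (13) and the Lipschitz continuity of $K_u$ and $c$, the vector $\big(M+\epsilon^{-1}\sum_j\nu_j^1\nu_j^2N_j^\top N_j\big)[u]$ is bounded by the right side. Apply (12). ∎

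The last lemma turns relaxed complementarity into a pointwise bound.

**Lemma 3.6.** *For each integer $q\ge1$ there is $C_q$ with the following property. Let $I=(-a,a)$, $e\in W^{q,\infty}(I)$ and $\eta\in L^\infty(I)$. Suppose that $\rho=(-1)^q\eta^{(q)}$ is a finite signed measure and that $e\,d\rho\le\epsilon\,dt$ as measures. Then, for $0<\tau\le a/2$,*
$$\Big|\frac1{2\tau}\int_{-\tau}^\tau\eta\Big|\le C_q\Big(\|e^{(q)}-\eta\|_\infty+\sqrt{\epsilon\log(a/\tau)}+a^{-1}\|\eta\|_1+\sum_{l<q}a^{l-q}\|e^{(l)}\|_\infty\Big).$$

*Proof.* See Appendix A. ∎

## 4. Existence of penalized stationary points

We prove Theorem 2.7(i). Since $f$ is nonlinear in $u$, the direct method does not apply, and we work with approximate minimizers.

Fix a small $r$. The set $\mathcal B=\{\|\Delta u\|_\infty\le r,\ |\Delta x(0)|\le r\}$ is complete for $\|\cdot\|_1$. Let $\psi_\epsilon(s)=-\epsilon\log(-s)$ for $s\le-\epsilon/L$, extended affinely with slope $L$. This function is $C^1$, and it tends to $Ls^+$ uniformly on bounded sets as $\epsilon\to0$. For $0<\sigma\le\epsilon^2$ set
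$$J_{\epsilon,\sigma}=J+L|h|+\int_0^T\Big(\sum_j\psi_\epsilon(c_j)+\sum_i\Big(-\epsilon\log|g_i|+\frac\sigma{|g_i|}\Big)\Big)dt$$
if $g(x)<0$ on $[0,T]$, and $J_{\epsilon,\sigma}=+\infty$ otherwise. If the Lipschitz function $g_i(x)$ has a zero, then $\int dt/|g_i|=\infty$. So $J_{\epsilon,\sigma}$ is lower semicontinuous by Fatou's lemma. It is also bounded below.

Ekeland's principle [12] gives $w\in\mathcal B$ with $J_{\epsilon,\sigma}(w)\le\inf_{\mathcal B}J_{\epsilon,\sigma}+\sigma$ that minimizes $J_{\epsilon,\sigma}+\sigma\|\cdot-w\|_1$ on $\mathcal B$. In Steps 1–3, limits are taken as $\epsilon\to0$, uniformly in $\sigma$.

**Step 1: convergence in $L^2$.** Let $d=R(-\mathbf 1,0,0)$. The trajectory with data $\bar w+\epsilon d$ satisfies $g\le-\epsilon/2$ for small $\epsilon$. Hence $\inf_{\mathcal B}J_{\epsilon,\sigma}\le J(\bar w)+o(1)$. Since $J_{\epsilon,\sigma}$ is at least the left side of (17) minus $o(1)$, we get $\|\Delta w\|_2\to0$.

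**Step 2: convergence of the multipliers.** Put $d\mu_i=(\epsilon/|g_i|+\sigma/g_i^2)\,dt$ and $\nu_j=\psi_\epsilon'(c_j)\in(0,L]$. Take directional derivatives at $w$, and apply the minimax theorem over the compact convex subdifferential of $L|\cdot|$. This gives $\lambda$ with $|\lambda|\le L$ and $\lambda\cdot h=L|h|$ such that
$$\big(J'(w)+F'(w)^*\Lambda\big)(\tilde w-w)\ge-\sigma\|\tilde w-w\|_1\qquad\forall\tilde w\in\mathcal B.\tag{18}$$

Choose $\tilde w=\bar w+sd\in\mathcal B$ with $s>0$ fixed. By Step 1, the $g_i$-component of $F'(w)(\tilde w-w)$ is eventually at most $-s/2$ on $A_i$. Off $A_i$, the density of $\mu_i$ is $O(\epsilon)$. All other terms in (18) are bounded, so the masses of the $\mu_i$ are bounded.

Let $\Lambda^*$ be a weak $*$ cluster point of $\Lambda$. Passing to the limit in (18) gives $J'(\bar w)+F'(\bar w)^*\Lambda^*=0$, because $\bar w$ is the centre of $\mathcal B$. The components of $\Lambda^*-\bar\Lambda$ vanish off $A_i$ and $A_j'$. Therefore
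$$\langle\Lambda^*-\bar\Lambda,\xi\rangle=\langle\Lambda^*-\bar\Lambda,F'(\bar w)R\xi\rangle=0\qquad\forall\xi\in Y .$$
Thus $\Lambda\to\bar\Lambda$ weakly $*$. In particular $|\lambda|<L$ eventually, which forces $h=0$.

The monotone functions $\eta_i$ converge pointwise to the continuous functions $\bar\eta_i$, hence uniformly. Define $p$ by (2a) and its terminal condition. Then $-\Delta\dot\pi=f_x(w)^\top\Delta\pi+c_x(\bar w)^\top\Delta\nu$, up to a term tending to $0$ in $L^1$. The primitives of $c_x(\bar w)^\top\Delta\nu$ tend to $0$ uniformly. By Grönwall's lemma, $\pi\to\bar\pi$ uniformly.

**Step 3: uniform convergence of the control.** The left side of (18) equals
$$\int_0^TK_u\cdot(\tilde u-u)\,dt+\big(p(0)+h_{x(0)}^\top\lambda\big)\cdot(\tilde x(0)-x(0)).$$
Since $|\Delta x(0)|<r$, we get $|p(0)+h_{x(0)}^\top\lambda|\le\sigma$. Localizing in time gives, for a.e. $t$, a number $\theta\ge0$ with $|K_u+\theta\Delta u|\le\sigma$, where $\theta=0$ if $|\Delta u(t)|<r$.

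Freeze $(x,\pi,\eta)$ at their reference values. By (13), uniformly in $t$,
$$M\Delta u+N^\top\Delta\nu+\theta\Delta u=o(1),\qquad\Delta c=N\Delta u+o(1).\tag{19}$$
From $\nu_jc_j\ge Lc_j^+-\epsilon$ and $L\ge2\bar\nu_j$ we obtain
$$\Delta\nu_j\Delta c_j\ge\bar\nu_j|\Delta c_j|-\epsilon.\tag{20}$$
Multiplying the first equation of (19) by $\Delta u$ therefore gives
$$\Delta u\cdot M\Delta u+\sum_j\bar\nu_j|N_j\Delta u|+\theta|\Delta u|^2\le o(1).\tag{21}$$

The matrix $M$ is bounded independently of $r$, and $|\Delta u|=r$ where $\theta>0$. Hence $\theta\le C$ for small $\epsilon$. Then (10) and (19) give $|\Delta\nu|\le Cr+o(1)$. If $r$ was chosen small enough, (12) applies to $M$, and $\beta\bar\nu_j|N_j\Delta u|\le1$. Now (21) yields $\alpha|\Delta u|^2\le o(1)$.

So $u\to\bar u$ uniformly, and $\nu\to\bar\nu$ uniformly by (19) and (10). For small $\epsilon$ we thus have $\theta=0$ and $\nu_j<L$. This means $|K_u|\le\sigma$ and $\nu_jc_j=-\epsilon$.

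**Step 4: the limit $\sigma\to0$.** Fix such an $\epsilon$. The integrals $\int\epsilon/|g_i|$ are bounded and the functions $g_i(x)$ are equi-Lipschitz. Hence $|g_i(x)|$ has a positive lower bound independent of $\sigma$. So $(x,p,\pi,\eta)$ is equi-Lipschitz, and it converges uniformly, together with $\lambda$, along some sequence $\sigma\to0$. By Lemma 3.5, the controls form a Cauchy sequence in $L^\infty$. The limit satisfies $h=0$, (2) and (3). By Steps 1 and 3, its distance $\|\Delta w\|_\infty$ tends to $0$ with $\epsilon$. ∎

## 5. Proof of Theorem 2.7

Part (i) has just been proved, and part (iv) is proved in Section 7. Let $z$ be any $\epsilon$-stationary point with $\|\Delta w\|_\infty\le r$, where $r$ and $\epsilon$ are small. We establish in turn

- the integral estimates (5)–(7), in Section 5.1;
- the Lipschitz bound on $u$, in Section 5.2;
- the general uniform estimate (8), in Section 5.3;
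- the estimate (9), in Section 5.4.

### 5.1. Integral estimates

By Lemma 3.3, the multipliers in $K$ and $\Phi$ are uniformly within $C(r+\epsilon)$ of their reference values. Put
$$\Gamma'=\sum_i\int|g_i(\bar x)|\,d\mu_i+\sum_j\int_0^T\nu_j|c_j(\bar w)|\,dt .$$
By Lemma 3.1(ii), each of the two differences
$$\mathcal L(w;\bar\Lambda)-\mathcal L(\bar w;\bar\Lambda)=\Delta J-\Gamma(w),$$
$$\mathcal L(\bar w;\Lambda)-\mathcal L(w;\Lambda)=-\Delta J-\Gamma'+(n_g+n_c)T\epsilon$$
equals $\frac12\tilde Q(\Delta w)+o(1)\|\Delta w\|_2^2$, where $o(1)\to0$ as $r,\epsilon\to0$. Adding them gives
$$\tilde Q(\Delta w)+\Gamma(w)+\Gamma'=(n_g+n_c)T\epsilon+o(1)\|\Delta w\|_2^2.\tag{22}$$
For linear-quadratic problems the remainder is zero. By (16), and then by $|\tilde Q(\Delta w)|\le C\|\Delta w\|_2^2$,
$$\|\Delta w\|_2^2+\Gamma(w)+\Gamma'\le C\epsilon.\tag{23}$$
The first difference above and (17) now give (5). Lemma 3.3 gives (6).

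The total variation of $\Delta\eta_i^1$ is bounded, by (14). On an interval $I$ of length $\tau$, compare $\Delta\eta_i^1$ with its average against a smooth bump, and integrate by parts $q_i-1$ times. This gives
$$\|\Delta\eta_i^1\|_{L^1(I)}\le C\big(\tau\operatorname{Var}_I\Delta\eta_i^1+\tau^{1-q_i}\|\Delta\eta_i\|_{L^1(I)}\big).$$
Summing over a partition with $\tau\asymp\epsilon^{1/(2q_i)}$ yields $\|\Delta\eta_i^1\|_1\le C\epsilon^{1/(2q_i)}$. The same bound holds for the primitives $\Delta\eta_i^k$. Since $|\Delta p|\le C(|\Delta\pi|+|\Delta x|+\sum_{i,k}|\Delta\eta_i^k|)$, we obtain (7).

### 5.2. Uniform Lipschitz bound

For fixed $\epsilon$, the functions $x,\pi,\eta$ are Lipschitz. By Lemma 3.5, $u$ has a Lipschitz representative, and then so does $\nu$. We must bound its constant independently of $\epsilon$.

Let $\omega_i=\epsilon/|g_i(x)|$ if $q_i=1$, and $\omega_i=0$ otherwise. The functions $\dot x$, $\dot\pi$ and $\dot\eta+\omega$ are bounded uniformly in $\epsilon$. Differentiating $K_u=0$ and (3) gives, a.e.,
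$$K_{uu}\dot u+c_u^\top\dot\nu-b_u^\top\omega=O(1),\qquad\dot\nu_j=\epsilon^{-1}\nu_j^2\dot c_j,\qquad\dot c=c_u\dot u+O(1).$$
By (10) and (11),
$$|\omega|+|\dot\nu|\le C(1+|\dot u|).\tag{24}$$
Multiply the first equation by $\dot u$, and use $1/\epsilon\ge\beta$, (12) and (24). We get
$$\alpha|\dot u|^2\le\omega\cdot b_u\dot u+C(1+|\dot u|).\tag{25}$$

Consider $\Psi=\sum_{q_i=1}\log(1+\omega_i)=\sum_{q_i=1}\phi(g_i(x))$, where $\phi(s)=\log(1-\epsilon/s)$ for $s<0$. The function $\phi$ is convex, and $\epsilon\phi'(g_i)=\omega_i-\epsilon/(\epsilon+|g_i|)$. For $q_i=1$ we have $\ddot g_i=b_{i,u}\dot u+O(1)$. Hence $\Psi\in W^{2,\infty}$, and (24) and (25) give
$$\epsilon\ddot\Psi\ge\omega\cdot b_u\dot u-C(1+|\dot u|)\ge\alpha|\dot u|^2-C(1+|\dot u|).$$
By (24), there is $C_0$ independent of $\epsilon$ such that $\ddot\Psi>0$ a.e. on the open set $\{|\omega|>C_0\}$. So $|\omega|\le C_0$ at any interior maximum of $\Psi$. At $0$ and $T$ we have $\omega=O(\epsilon)$. It follows that $\Psi\le C$, and hence $|\omega|\le C$. Now (25) gives $|\dot u|\le C$, and we also have $|\dot\eta|\le C$.

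By part (i) and (14), $\bar\eta$ is an $L^2$ limit of such functions $\eta$. It is therefore Lipschitz too, and $|\Delta\dot\eta|\le C$.

### 5.3. The general uniform estimate

The bounds $|\Delta\dot\eta|\le C$ and $\|\Delta\eta\|_2\le C\sqrt\epsilon$ imply $\|\Delta\eta\|_\infty\le C\epsilon^{1/3}$. Freeze $(x,\pi)$ at their reference values. By (13),
$$
\begin{gathered}
M\Delta u+B^\top\Delta\eta+N^\top\Delta\nu=O(\sqrt\epsilon),\\
\Delta b=B\Delta u+O(\sqrt\epsilon),\qquad\Delta c=N\Delta u+O(\sqrt\epsilon).
\end{gathered}\tag{26}
$$
Inequality (20) holds by (3), and $\bar\nu_j|\Delta c_j|\ge\beta\bar\nu_j^2(\Delta c_j)^2$ for small $r$. Multiply the first equation of (26) by $\Delta u$, and use (12), (15) and Young's inequality. This gives
$$\tfrac\alpha2|\Delta u|^2\le-\Delta\eta\cdot\Delta b+C\epsilon.\tag{27}$$
Together with (15), it follows that
$$|\Delta u|+|\Delta\nu|+|\Delta b|\le C(|\Delta\eta|+\sqrt\epsilon).\tag{28}$$
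This completes the proof of (8).

### 5.4. Separated constraints

By (28), it suffices to bound $S=\max_i\|\Delta\eta_i\|_\infty$. Choose $i$ and $t^*$ with $S=|\Delta\eta_i(t^*)|$. If $g_i$ is not nearly active at $t^*$, Lemma 3.3 gives $S\le C\sqrt\epsilon$.

Otherwise let $I=(t^*-a,t^*+a)$, with $a>0$ small and independent of $\epsilon$ and $t^*$. Then $I\subset(0,T)$ and no other state constraint is nearly active on $I$. So all other components of $\Delta\eta$ are $O(\sqrt\epsilon)$ there.

Put $e=-\Delta g_i$. Then $e^{(l)}=O(\sqrt\epsilon)$ for $l<q_i$, $e^{(q_i)}=-\Delta b_i$, and $(-1)^{q_i}\Delta\eta_i^{(q_i)}=\Delta\mu_i$. Moreover,
$$e\,d\Delta\mu_i=\epsilon\,dt+g_i(\bar x)\,d\mu_i+g_i(x)\,d\bar\mu_i\le\epsilon\,dt.\tag{29}$$

*Case $q_i\ge2$.* No mixed constraint is nearly active on $I$. So $\Delta\nu=O(\epsilon)$ and $M\ge\alpha I$ there. By (26),
$$e^{(q_i)}=k\,\Delta\eta_i+O(\sqrt\epsilon),\qquad k=B_iM^{-1}B_i^\top.$$
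Let $k_0$ be the value of $b_{i,u}K_{uu}^{-1}b_{i,u}^\top$ at $\bar z(t^*)$. It lies in $[\kappa,C]$. By uniform continuity and (8), we can fix $a$ so that $|k/k_0-1|\le1/(2C_{q_i})$ on $I$ for small $\epsilon$.

Apply Lemma 3.6 to $e/k_0$ and $\Delta\eta_i$, with $\tau=\sqrt\epsilon$. By Section 5.2, the average in that lemma differs from $\Delta\eta_i(t^*)$ by $O(\sqrt\epsilon)$. Thus $S\le S/2+C\sqrt{\epsilon\log(1/\epsilon)}$.

*Case $q_i=1$.* On $I$, relations (15), (27) and (28) give
$$(\Delta\eta_i)^2\le C(\dot e\,\Delta\eta_i+\epsilon),\qquad|\dot e|\le C(|\Delta\eta_i|+\sqrt\epsilon).$$
For a large constant $C_1$, set $k=\dot e/\Delta\eta_i$ where $|\Delta\eta_i|\ge C_1\sqrt\epsilon$, and $k=1$ elsewhere. Then $\kappa\le k\le C$ and $\dot e=k\Delta\eta_i+O(\sqrt\epsilon)$.

In the new time $s=\int_{t^*}^tk$ we have $de/ds=\Delta\eta_i+O(\sqrt\epsilon)$. The right side of (29) is at most $C\epsilon\,ds$, and $\Delta\eta_i$ is still uniformly Lipschitz. Lemma 3.6 on $(-\kappa a,\kappa a)$, with $\tau=\sqrt\epsilon$, gives $S\le C\sqrt{\epsilon\log(1/\epsilon)}$. This proves (9). ∎

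## 6. Primal-dual convergence

The primal-dual system of [20, 15] replaces (3) by equations $\zeta-s-\sqrt{\zeta^2+s^2+2\epsilon}=0$, where $s$ is the value of a constraint and $\zeta$ is the density of its multiplier. Such an equation holds exactly when $\zeta>0>s$ and $\zeta s=-\epsilon$. The solutions of that system are therefore $\epsilon$-stationary points, and Theorem 2.7 applies to them.

When the data are convex in the control, the uniform neighbourhood in Theorem 2.7 can be replaced by the mode of convergence stated in [15].

**Corollary 6.1.** *Let Assumptions 2.2–2.4 hold, and let $z_n$ be $\epsilon_n$-stationary, with $\epsilon_n\to0$ and $(u_n)$ bounded in $L^\infty$. Suppose that $c(x,\cdot)$ and $H(t,x_n(t),\cdot,p_n(t))$ are convex. Suppose also that $x_n\to\bar x$ uniformly, $(u_n,\nu_n)\to(\bar u,\bar\nu)$ in $L^1$, $\lambda_n\to\bar\lambda$, and $\mu_n\to\bar\mu$ weakly $*$. Then parts (ii) and (iii) of Theorem 2.7 apply to $z_n$ for large $n$.*

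*Proof.* It suffices to show that $\|\Delta u_n\|_\infty\to0$. As in Step 2 of Section 4, $(\eta_n,\pi_n)\to(\bar\eta,\bar\pi)$ uniformly. Let $K^0=K-\nu\cdot c$, which is convex in the control by Lemma 3.1(i). For a.e. $t$, $u_n(t)$ minimizes the convex function $K$. Hence $K^0(u_n(t))\le K^0(v)+n_c\epsilon_n$ whenever $c(x_n(t),v)\le0$.

Suppose that such times $t_n\to t^*$ satisfy $u_n(t_n)\to u^*\ne\bar u(t^*)$. In the limit, $u^*$ is feasible at $\bar x(t^*)$, and $K^0(u^*)\le K^0(v)$ for every strictly feasible $v$. By linear independence, such points $v$ accumulate at $\bar u(t^*)$. So $K^0(u^*)\le K^0(\bar u(t^*))$.

By Assumption 2.4(a), however, $\bar u(t^*)$ is a strict local minimizer of the convex program $\min\{K^0(v):c(\bar x(t^*),v)\le0\}$. It is therefore its only minimizer, a contradiction. ∎

## 7. Examples

This section proves Theorem 2.7(iv). All the examples are linear-quadratic. We shift the time interval when convenient and write $U=\|\Delta u\|_\infty$.

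### 7.1. Chains of integrators

On $[-2,2]$, minimize $\frac12\int(u-u_d)^2$ subject to $y^{(q)}=u$ and $y\ge0$, with fixed initial state and free final state.

Take a smooth $\bar y\ge0$ vanishing exactly on $[-1,1]$. Take $\bar\mu\ge0$ supported in $[-1,1]$, with $\bar\eta$ Lipschitz. Set $u_d=\bar y^{(q)}-\bar\eta$ and use the initial state of $\bar y$. This defines a stationary point satisfying Assumptions 2.2–2.4, with separated constraints. For it and for all $\epsilon$-stationary points, $\pi=0$, $u=u_d+\eta$ and $p_1=-\eta^1$.

**Optimality of (5), (6) and (9).** Let $d\bar\mu=t^2(1+t)^2\mathbf 1_{[-1,0]}\,dt$. On $(0,1)$ we have $(-1)^qy^{(2q)}=\epsilon/y$ and $|y^{(q)}|=|\Delta u|$. Hence, with $a=1/4$,
$$\epsilon\int\frac\phi y\,dt\le\int|\Delta u|\,|\phi^{(q)}|\,dt\qquad\text{for }0\le\phi\in C_c^\infty(0,a).\tag{30}$$
A fixed $\phi$ gives $\|\Delta u\|_1\|\Delta y\|_\infty\ge\kappa\epsilon$. By (6), both factors have exact order $\sqrt\epsilon$. By (17), $\Delta J$ has exact order $\epsilon$.

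For $0<t\le a$, (23) gives $\int_{-2t}^{-t}y\le C\epsilon t^{-2}$. On $[-2t,t]$, the function $y$ is within $Ct^qU$ of a polynomial of degree less than $q$. So $y(t)\le C(\epsilon t^{-3}+t^qU)$. With $\tau=\epsilon^{1/(2q+6)}$ this yields
$$y(t)\le Ct^q(U+\sqrt\epsilon)\qquad(\tau\le t\le a).\tag{31}$$

In (30) take $\phi=t^{q-1}\chi$, where $0\le\chi\in C_c^\infty(\tau,a)$ equals $1$ on $[2\tau,a/2]$ and $|\chi^{(l)}|\le Ct^{-l}$. Then $\phi^{(q)}=O(1/t)$, and $\phi^{(q)}$ vanishes on $[2\tau,a/2]$. So $\|\phi^{(q)}\|_1\le C$. We obtain $U(U+\sqrt\epsilon)\ge\kappa\epsilon\log(1/\epsilon)$, that is,
$$U\ge\kappa\sqrt{\epsilon\log(1/\epsilon)}.$$

**Optimality of (7).** For $q=1$ we have $\Delta p=-\Delta u$, and the previous example suffices.

For $q\ge2$, choose disjoint intervals $I_k\subset[-1,1]$, $k\ge4$, each made of $n_k=\lfloor2^k/k^2\rfloor$ cells of length $2^{-k}$. Let $\bar\mu$ put mass $2^{-k}$ at each cell endpoint in $I_k$. Given $\epsilon$, choose $k$ with $\tau=2^{-k}\asymp\epsilon^{1/(2q)}$. Lagrange interpolation at $q$ consecutive endpoints and (23) give
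$$\int_{I_k}y\le C\Big(\int y\,d\bar\mu+\tau^q\|\Delta u\|_1\Big)\le C\epsilon .$$
Inside a cell $I$, the derivative of $\Delta p_1$ is $\epsilon/y$. If $I'$ is the middle third of $I$, then
$$\int_I|\Delta p_1|\ge\frac\tau3\int_{I'}\frac\epsilon y\ge\frac{\epsilon\tau^3}{27\int_Iy}.$$
Summing over the cells and using the Cauchy–Schwarz inequality gives
$$\|\Delta p_1\|_1\ge\kappa\tau^3n_k^2\ge\kappa\,\epsilon^{1/(2q)}|\log\epsilon|^{-4}.$$

### 7.2. The Bryson–Denham problem

This classical problem [10] is to minimize $\frac12\int_0^1u^2$ subject to
$$\ddot x=u,\qquad x(0)=x(1)=0,\qquad\dot x(0)=1=-\dot x(1),\qquad x\le l .$$
Let $0<l<1/6$ and $y=l-x$. The solution is symmetric about $1/2$, with $\bar y=l(1-t/(3l))^3$ on $[0,3l]$ and $\bar y=0$ on $[3l,1-3l]$. The multiplier consists of two atoms of mass $2/(9l^2)$ at the junctions. Assumptions 2.2–2.4 hold with $q=2$.

Move the origin of time to $3l$. Then (30) holds for a small $a$. By (23), $0<\Delta y(0)\le C\epsilon$. For $s>0$ small,
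$$-Cs^3\le\Delta y(-s)\le\Delta y(0)-s\,\Delta\dot y(0)+Us^2/2 .$$
Taking $s=\epsilon^{1/3}$ and using (8) gives $\Delta\dot y(0)\le C\epsilon^{2/3}$. Thus $y(t)\le C(\epsilon+\epsilon^{2/3}t)+Ut^2$ on $(0,a)$, and (31) holds with $\tau=\epsilon^{1/6}$. The argument of Section 7.1 and the bound (9) give
$$\|\Delta u\|_\infty\asymp\sqrt{\epsilon\log(1/\epsilon)} .$$

### 7.3. Interacting constraints

Fix $\gamma\in(0,1/3)$. We build a problem in which a control bound and a second-order state constraint interact on a geometric sequence of scales.

#### 7.3.1. Problem presentation

On $[-1,2]$, with fixed initial state and free final state, consider
$$\min\int\Big(\frac{u_1^2}2+\frac{u_2^2}{2W}-a_1u_1-a_2u_2\Big)dt,\qquad\ddot y=u_1+u_2,\quad y\ge0,\quad u_2\ge0 .$$
The parameters $W>0$, $d\in(0,1/8)$ and $\vartheta>0$ are chosen below. Let $t_j=4^{-j}$, and call $[t_{j+1},t_j]$ the $j$th cell. Set
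$$O=\bigcup_{j\ge1}\{t:|t-\tfrac34t_j|<d\,t_j\},\qquad\bar s(t)=\operatorname{dist}(t,\mathbb R\setminus O)-\operatorname{dist}(t,O\cup[\tfrac12,1]).$$
Let $\bar y=|t|^3$ for $t\le0$ and $\bar y=t^3\sin^2(\pi\log_4t)$ for $t>0$. Let $\bar\mu$ put mass $\vartheta t_j^\gamma$ at each $t_j$, $j\ge0$. Define
$$\bar u_2=W\bar s^+,\quad\bar\nu=(-\bar s)^+,\quad\bar u_1=\ddot{\bar y}-\bar u_2,\quad a_1=\bar u_1-\bar\eta,\quad a_2=\bar s-\bar\eta .$$
These functions are Lipschitz. They define a stationary point satisfying Assumptions 2.2–2.4.

At an $\epsilon$-stationary point, $\Delta u_1=\Delta\eta$ and $u_2=WP(\bar s+\Delta\eta)$, where $P(s)=\frac12\big(s+\sqrt{s^2+4\epsilon/W}\big)$. With $k=1+W\mathbf 1_O$, define the residual
$$\varrho:=\Delta\ddot y-k\Delta\eta=W\big(P(\bar s+\Delta\eta)-\bar s^+-\mathbf 1_O\Delta\eta\big).$$
Identity (22) gives
$$\|\Delta\eta\|_2^2+\int y\,d\bar\mu+\int\bar y\,d\mu\le6\epsilon.\tag{32}$$

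#### 7.3.2. A test function

Let $\zeta$ be continuous on $(0,2]$, affine on each cell and zero on $[1,2]$, with $\zeta(t_1)=1$. Its other values $\zeta_j=\zeta(t_j)$ are determined recursively by $\int k\zeta\phi_j=0$ for $j\ge1$, where $\phi_j$ is the hat function at $t_j$. For $j\ge2$ this condition reads
$$\zeta_{j+1}+(4+\iota)\zeta_j+4\zeta_{j-1}=0,\qquad\iota=\frac{\int_0^1k\,(3s-2)^2ds}{\int_0^1k\,s(1-s)\,ds},$$
where $s\in[0,1]$ is the affine coordinate of a cell. In this coordinate, $O$ is centred at $s=2/3$. So $\iota\to0$ when $d\to0$ and $Wd\to\infty$, and both characteristic roots tend to $-2$. Fix $d$ and $W$ so that their moduli are at most $4^{1/2+\gamma/4}$. Then $|\zeta(t)|\le Ct^{-1/2-\gamma/4}$.

Let $\ddot E=k\zeta$ with $E(t_0)=E(t_1)=0$. The relations $\int\ddot E\phi_j=0$ give $E(t_j)=0$ for all $j$. By Rolle's theorem, $|\dot E|\le Ct^{1/2-\gamma/4}$. Since $\bar y\ge\kappa\,t\operatorname{dist}(t,\{t_j\})^2$, it follows that
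$$E^2\le Ct^{-\gamma/2}\,\bar y\quad\text{on }(0,2].\tag{33}$$

#### 7.3.3. Lower bound

Choose $\tau\in\{t_j\}$ with $\tau\asymp\epsilon^{1/3-\gamma}$, and set $Z=\tau^{-1/2-\gamma/4}$. Then
$$\epsilon^{1/3}\tau^{-1-\gamma}\to0,\qquad\epsilon^{1/6}Z\to0.\tag{34}$$
Let $\chi$ be a smooth cutoff at scale $\tau$, with values in $[0,1]$, equal to $0$ for $t\le\tau/3$ and to $1$ for $t\ge\tau/2$. Integrate by parts and use $E(t_j)=0$. This gives
$$\int\chi\zeta\varrho\,dt=\langle(\chi\zeta)'',\Delta y\rangle+\int\Delta\eta\,(2\dot\chi\dot E+\ddot\chi E)\,dt-\int\chi E\,d\mu.\tag{35}$$

*The left side.* On $[\frac12,1]$ we have $\zeta\ge0$ and $\varrho=WP(\Delta\eta)$. By Jensen's inequality and (32), this interval contributes at least $\kappa_1\sqrt\epsilon$, with $\kappa_1$ independent of $\vartheta$.

By (8), $|\Delta\eta|\le C_1\epsilon^{1/3}$. The set $\{|\bar s|\le2C_1\epsilon^{1/3}\}\cap[\tau/4,\frac12]$ has measure $O(\epsilon^{1/3})$ in each cell, and $\varrho=O(\epsilon^{1/3})$ on it. On the rest of $[\tau/4,\frac12]$ we have $\varrho=O(\epsilon^{2/3})$. So this interval contributes $O(\epsilon^{2/3}Z)=o(\sqrt\epsilon)$.

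*The first two terms on the right.* By (32), $0<\Delta y(t_j)\le6\epsilon/(\vartheta t_j^\gamma)$. Hence $|\Delta y|\le C(\epsilon\tau^{-\gamma}+\tau^2U)$ on $[\tau/4,\tau]$. The jumps of $\dot\zeta$ at the points $t_j\ge\tau$ have total size $O(Z/\tau)$. By (34), the two terms are bounded by
$$C(\epsilon\tau^{-1-\gamma}+\tau U)Z=o(\sqrt\epsilon)+C\tau ZU .$$

*The last term.* By the Cauchy–Schwarz inequality, (32) and (33), its square is at most
$$C\epsilon\int\chi t^{-\gamma/2}d\mu=C\epsilon\Big(\int\chi t^{-\gamma/2}d\bar\mu+\int\Delta\eta\,(\chi t^{-\gamma/2})''dt\Big)\le C_2\,\epsilon\big(\vartheta+U\tau^{-1-\gamma/2}\big),$$
with $C_2$ independent of $\vartheta$. By (8) and (34), $U\tau^{-1-\gamma/2}\to0$.

Now fix $\vartheta$ with $C_2\vartheta\le\kappa_1^2/4$. Then (35) gives $\tau ZU\ge\kappa\sqrt\epsilon$ for small $\epsilon$. Therefore
$$U\ge\kappa\,\epsilon^{\frac12-(\frac13-\gamma)(\frac12-\frac\gamma4)}=\kappa\,\epsilon^{\frac13+\frac{7\gamma}{12}-\frac{\gamma^2}4}\ge\epsilon^{\frac13+\gamma}$$
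for small $\epsilon$. This completes the proof of Theorem 2.7(iv). ∎

## Appendix A. Proof of Lemma 3.6

In this appendix $C$ depends only on $q$. The scaling $e\mapsto a^{-q}e(a\,\cdot)$, $\eta\mapsto\eta(a\,\cdot)$ preserves the hypotheses, so we take $a=1$. Let $m=(2\tau)^{-1}\mathbf 1_{[-\tau,\tau]}$.

### A.1. Technical results

The identity in the next lemma is the averaging property of weighted least squares [3]. The inequality is the refinement we need.

**Lemma A.1.** *Let $v,a_1,\dots,a_n$ belong to a Hilbert space, let $d_j\ge0$, and let $w$ solve $w+\sum_jd_j\langle a_j,w\rangle a_j=v$. Let $P_Z$ be the orthogonal projector onto $\operatorname{span}\{a_j:j\in Z\}$. There is a random subset $Z\subset\{1,\dots,n\}$ such that $w=\mathbb E(v-P_Zv)$ and*
$$\sum_{j>k}d_j\langle a_j,w\rangle^2\le\mathbb E\,\|P_Zv-P_{Z\cap\{1,\dots,k\}}v\|^2\qquad(0\le k\le n).$$

*Proof.* We use induction on $n$. The case $n=0$ is trivial, and we may assume $a_1\ne0$. Put
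$$S=I+\sum_{j\ge2}d_j\,a_j\otimes a_j,\qquad s=\langle a_1,S^{-1}a_1\rangle,$$
$$w^0=S^{-1}v,\qquad w^1=w^0-s^{-1}\langle a_1,w^0\rangle S^{-1}a_1 .$$
The Sherman–Morrison formula gives $w=(1-\theta)w^0+\theta w^1$, with $\theta=d_1s/(1+d_1s)$.

The vector $w^0$ solves the problem with $a_1$ deleted. The vector $w^1$ solves that same problem in $a_1^\perp$, with all data projected onto $a_1^\perp$. Let $Z^0,Z^1\subset\{2,\dots,n\}$ be given by the induction hypothesis. Take $Z=Z^0$ with probability $1-\theta$, and $Z=\{1\}\cup Z^1$ with probability $\theta$.

The identity follows at once. For $k\ge1$, the inequality follows from the convexity of the square. For $k=0$,
$$\sum_jd_j\langle a_j,w\rangle^2=\langle v-w,w\rangle\le\langle v-w,v\rangle=\mathbb E\|P_Zv\|^2 .\qquad∎$$

For a finite set $Z\subset(-1,1)$, let $\mathcal S_Z$ be the space of splines of degree less than $q$ on $[-1,1]$ with simple knots in $Z$. Let $\mathcal P_Z$ be the $L^2$ projector onto $\mathcal S_Z$. Let $(N_i)$ be its B-spline basis, with $N_i\ge0$ and $\sum_iN_i=1$ (see [4]). Write $E_i=\operatorname{supp}N_i$ and $E_{ij}=\operatorname{conv}(E_i\cup E_j)$. Let $(a_{ij})$ be the inverse of the Gram matrix $(\int N_iN_j)$.

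We use the following theorem of Passenbrunner and Shadrin [17, Theorem 1.2 and proof of Lemma 2.1], which rests on Shadrin's proof [19] of de Boor's conjecture [5]. There are $C$ and $\theta_0\in(0,1)$, depending only on $q$, such that
$$|a_{ij}|\le C\,\theta_0^{|i-j|}\,|E_{ij}|^{-1}.\tag{36}$$

**Lemma A.2.** *Let $D$ be a finite nonnegative measure on $(-1,1)$, and let $G\in H_0^q(-1,1)$ solve*
$$\int G^{(q)}\phi^{(q)}dt+\int G\phi\,dD=\int m\,\phi^{(q)}dt\qquad\forall\phi\in H_0^q(-1,1).\tag{37}$$
*Then $\|G^{(q)}\|_1\le C$ and $\int\max(|t|,\tau)\,G^2\,dD\le C$.*

*Proof.* Taking $\phi=G$ gives
$$\|G^{(q)}\|_2^2+\int G^2dD\le\|m\|_2^2=1/(2\tau).\tag{38}$$
If finitely supported measures converge weakly to $D$, the corresponding solutions converge to $G$ weakly in $H^q_0$ and uniformly. Both claimed bounds pass to the limit. So we may assume that $D$ has finitely many atoms, which we order by increasing $|t|$.

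The map $G\mapsto G^{(q)}$ identifies $H_0^q$ with $\mathcal S_\emptyset^\perp\subset L^2$. Evaluation at a point $s$ is represented by the projection of the truncated power $(s-\cdot)_+^{q-1}/(q-1)!$. Apply Lemma A.1 with $v=m-\mathcal P_\emptyset m$. It gives a random set $Z$ of atoms such that
$$G^{(q)}=\mathbb E(m-\mathcal P_Zm),\qquad\int_{|t|>s}G^2dD\le\mathbb E\operatorname{dist}_{L^2}\big(\mathcal P_Zm,\mathcal S_{Z\cap[-s,s]}\big)^2.\tag{39}$$

Fix $Z$. We have $\mathcal P_Zm=\sum_i(\int mN_i)N_i^*$, where $N_i^*=\sum_ja_{ij}N_j$. This is a convex combination of those $N_i^*$ for which $E_i$ meets $[-\tau,\tau]$. By (36), $\|N_i^*\|_1\le\sum_j|a_{ij}||E_j|\le C$. This proves the first bound.

Now fix such an $i$ and let $\tau<s<1$. If $E_j\subset[-s,s]$, then $N_j\in\mathcal S_{Z\cap[-s,s]}$. Otherwise $|E_{ij}|>s-\tau$. Using $(\sum c_jN_j)^2\le\sum c_j^2N_j$ and (36), we get
$$\int_\tau^1\operatorname{dist}\big(N_i^*,\mathcal S_{Z\cap[-s,s]}\big)^2ds\le\int_\tau^1\sum_{j:\,|E_{ij}|>s-\tau}a_{ij}^2|E_j|\,ds\le\sum_ja_{ij}^2|E_j||E_{ij}|\le C .$$
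By convexity the same bound holds for $\mathcal P_Zm$. Integrating the inequality in (39) over $s\in(\tau,1)$ gives $\int(|t|-\tau)^+G^2dD\le C$. Adding $\tau$ times (38) proves the second bound. ∎

### A.2. End of the proof

For $\sigma>0$, let $dD=d|\rho|/(|e|+\sigma)$, and let $G$ solve (37). Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Equation (37) with $\phi=\chi e$, and the definition of $\rho$, give
$$\int m\,e^{(q)}=\int G^{(q)}(\chi e)^{(q)}+\int\chi Ge\,dD,\qquad\int\eta\,(\chi G)^{(q)}=\int\chi G\,d\rho .$$
By Lemma A.2 and the boundary conditions, $\|G^{(q)}\|_1+\|G\|_{C^{q-1}}\le C$. Expanding both identities by Leibniz's rule yields
$$\Big|\int m\eta\Big|\le\Big|\int\chi G\,(d\rho+e\,dD)\Big|+C\big(\|e^{(q)}-\eta\|_\infty+\|\eta\|_1+\|e\|_{C^{q-1}}\big).\tag{40}$$

Let $\Sigma$ be the set where $e\,d\rho/d|\rho|>0$. Then $|d\rho+e\,dD|=(\sigma+2|e|\mathbf 1_\Sigma)\,dD$. By (38), the part containing $\sigma$ satisfies
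$$\sigma\int|G|\,dD\le\Big(\frac{\sigma\,|\rho|(I)}{2\tau}\Big)^{1/2}.$$
On $\Sigma$ we have $e^2dD\le e\,d\rho\le\epsilon\,dt$. Hence, by Lemma A.2,
$$\int_\Sigma|Ge|\,dD\le\Big(\int\max(|t|,\tau)G^2dD\Big)^{1/2}\Big(\int_{-1}^1\frac{\epsilon\,dt}{\max(|t|,\tau)}\Big)^{1/2}\le C\sqrt{\epsilon\log(1/\tau)} .$$
Insert these two bounds in (40) and let $\sigma\to0$. ∎
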